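\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sgn}{sgn}
\def\R{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\def\eps{\varepsilon}

\title{Moving Up the Cluster Tree in a Non-Euclidean Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arias-Castro and Qiao turned the cluster tree of a density into a partition by projecting each point onto a rising sequence of level sets and letting the step size vanish. Their projections are Euclidean, although the cluster tree involves no norm. We ask whether the limit partition exists in other norms. For the $\ell^p$ norm in dimension two or more, it exists for every smooth Morse density if and only if $1<p\le2$. For any other $p$, a set of positive mass can change cluster infinitely often. Our main result is that for $\ell^1$, $\ell^\infty$ and every other polyhedral norm, in any dimension, the limit nevertheless exists for a generic density. To this end we prove that steepest ascent, which is then a discontinuous differential equation, generically has a unique solution from almost every point, and that this solution ends at a mode.
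\end{abstract}

\section{Introduction}

The cluster tree of Hartigan \cite{hartigan} and the gradient flow of Fukunaga and Hostetler \cite{fukunaga} are two classical ways of defining the clusters of a density. Arias-Castro and Qiao \cite{source} connected them by a construction that requires a distance. This paper is about what becomes of that construction when the distance is not Euclidean.

\subsection{The cluster tree}
The cluster tree consists of the connected components of the upper level sets. To extract a partition from it, two algorithms are proposed in \cite{source}, following \cite{moving}. Both repeatedly send a point to a nearest point of a slightly higher level set. For a Morse density, almost any starting point and a small enough step, both return the mode found by the gradient flow. Further hill-climbing schemes are treated in \cite{hill}.

In these works `nearest' refers to the Euclidean norm, and the proofs compare the iterates with the solution of a Lipschitz differential equation. Nothing in the tree singles out that norm. With the sup norm, for instance, the second algorithm maximizes the density over a cubic window, which is the obvious choice on a grid.

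\subsection{Steepest ascent in a norm}
In a general norm, the gradient flow gives way to a differential inclusion whose solutions can merge and branch. Existence of solutions is classical \cite{aubin}; see \cite{cortes,leplat} for the sign gradient flow and its relatives. Weigand, Roith and Burger \cite{weigand} show that ball-constrained schemes converge to solutions along subsequences. Gruntkowska and Richt\'arik \cite{broximal} analyze optimization over successive balls, in any norm, for convex problems. Neither result determines which of several modes is reached.

What is needed is that, from almost every point, the solution is unique and avoids the saddle points. For the Euclidean norm this follows from the stable manifold theorem \cite{murray}. Under uniform concavity, uniqueness follows from an estimate of the type used by Mielke and Theil \cite{mielke}. For least squares and the $\ell^1$ norm, the solution is the piecewise linear forward stagewise path \cite{lars}. We know of no such result for multimodal functions and polyhedral norms. It does not follow from the general theory of piecewise smooth flows, where, from dimension three on, an open set of points can be robustly funneled into a singularity with no unique continuation \cite{twofold}.

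\subsection{Contribution}
We show that, for any polyhedral norm and a generic density, this does not happen, and the two algorithms have a common limit partition (Theorem~\ref{thm:poly}). We also determine the $\ell^p$ norms for which `generic' can be replaced by `Morse': they are those with $1<p\le2$ (Theorems~\ref{thm:convex} and~\ref{thm:fail}).

Section~\ref{sec:setting} sets up the notation. Section~\ref{sec:main} recalls the algorithms and states the results, on which Section~\ref{sec:discussion} comments. All proofs are in Section~\ref{sec:proofs}.

\section{Setting and preliminaries}\label{sec:setting}

Let $d\ge2$, and let $\cD$ be the class of probability densities $f$ on $\R^d$ with the following properties.
\begin{itemize}
\item {\em Positivity.} $f>0$ everywhere.
\item {\em Smoothness.} $f$ is $C^\infty$ and each of its derivatives is bounded.
\end{itemize}
Such a density tends to zero at infinity. It is {\em Morse} if its critical points are non-degenerate, in which case it meets the assumptions of \cite{source}. A {\em mode} is a local maximum.

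\subsection{Level sets and ascent curves}
We write $\cL_t=\{f=t\}$. The {\em cluster of} $y$ is the component of $\{f\ge f(y)\}$ containing $y$.

Fix a norm $\|\cdot\|$, with closed unit ball $K$ and dual norm $\|\cdot\|_*$. It is {\em polyhedral} if $K$ is a polytope. The Euclidean norm is written $|\cdot|$. Let $\Phi(\xi)=\argmax_{v\in K}\langle\xi,v\rangle$, so that $\Phi(0)=K$. An {\em ascent curve} from $x$ is a Lipschitz map $\gamma:[0,\infty)\to\R^d$ with
\begin{equation}\label{incl}
\gamma(0)=x,\qquad \dot\gamma(s)\in\Phi(\nabla f(\gamma(s)))\quad\text{for almost every } s.
\end{equation}
There is one from every point, because the right-hand side is bounded and upper semicontinuous with nonempty compact convex values \cite[Ch~2]{aubin}. The inclusion is equivalent to
\begin{equation}\label{energy}
\|\dot\gamma\|\le1\ \text{ a.e.},\qquad f(\gamma(s))-f(\gamma(0))\ge\int_0^s\|\nabla f(\gamma(r))\|_*\,dr\quad\text{for all }s.
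\end{equation}
An ascent curve may stop at any critical point, and must stop at a non-degenerate mode. We call $x$ {\em determinate} if there is exactly one ascent curve from $x$ and it is eventually constant, equal to a mode.

\subsection{Generic densities}
Give $\cD$ the topology of convergence in $L^1$ together with uniform convergence of each derivative. As a $G_\delta$ subset of a Fr\'echet space, $\cD$ is a Baire space. A property is {\em generic} if it holds on a dense $G_\delta$ subset.

We also use a probabilistic notion. For each open Euclidean ball $B$ with rational center and radius, fix a smooth function $\chi_B$ equal to $1$ on $B$ and supported in the doubled ball $2B$. Let $(\phi_n)$ list the products of some $\chi_B$ with a monomial of degree at most $2$. A {\em random perturbation} of $f_0\in\cD$ is the density proportional to
\begin{equation}\label{random}
f=f_0+\sum_n a_n\phi_n,\qquad a_n\text{ independent and uniform on }[-c_n,c_n].
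\end{equation}
Here the $c_n>0$ are any numbers so small that $\sum_n c_n|\phi_n|<f_0$ and that $\sum_n c_n\phi_n$ converges absolutely in $L^1$ and in every $C^k$ norm. The coefficients attached to one ball $B$ form the {\em block} of $B$.

\section{Cluster tree: Successive projection in a norm}\label{sec:main}

\subsection{The two algorithms}
These are the algorithms of \cite{source}, with all distances measured in $\|\cdot\|$. Both start from $q_0=x$, and choose arbitrarily among nearest points. Both step sizes are denoted $h$.

\begin{algorithm}\label{alg:1}
Set $t_k=f(x)+kh$ and take for $q_k$ a point of $\cL_{t_k}$ nearest to $q_{k-1}$. If there is none, or if the chosen point is outside the cluster of $q_{k-1}$, discard this step and return a maximizer of $f$ over that cluster.
\end{algorithm}

\begin{algorithm}\label{alg:2}
Set $t_k=\max\{f(y):\|y-q_{k-1}\|\le h\}$ and take for $q_k$ a point of $\cL_{t_k}$ nearest to $q_{k-1}$. Return $q_k$ once $q_k=q_{k-1}$.
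\end{algorithm}

\begin{proposition}\label{prp:det}
Let $f\in\cD$ be Morse and let $x$ be determinate, with ascent curve $\gamma$ ending at $x_*$. For $h$ small enough, every run of either algorithm from $x$ returns $x_*$. As $h\to0$, the polygonal line through $(q_k)$ tends to the image of $\gamma$ in Hausdorff distance.
\end{proposition}

This is a standard compactness argument. The difficulty lies in deciding which points are determinate.

\subsection{Polyhedral norms}

\begin{theorem}\label{thm:poly}
Suppose that the norm is polyhedral.
\begin{enumerate}
\item[(i)] A generic $f\in\cD$ is Morse and has almost every point determinate. Hence, as $h\to0$, the two algorithms converge almost everywhere to the same partition.
\item[(ii)] The same holds almost surely for a random perturbation of any $f_0\in\cD$. Moreover, almost surely, the ascent curve from almost every point consists of finitely many smooth pieces, and until it reaches its mode its right derivative is the unique maximizer
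\begin{equation}\label{second}
\dot\gamma(s+)=\argmax\big\{v^\top\nabla^2f(\gamma(s))\,v:\ v\in\Phi(\nabla f(\gamma(s)))\big\}.
\end{equation}
\end{enumerate}
\end{theorem}

In words, the gradient selects a face of the unit ball, and the Hessian selects the velocity within that face. The proof has three ingredients. While its velocity stays in a face, the curve is confined to an affine space fixed by its past, on which the density ahead is still random. The maximum in \eqref{second} can only jump upward, which prevents infinitely many changes of face. Finally, when the face grows, the Hessian has at most one positive direction along it, and this turns out to force a unique continuation.

\subsection{The $\ell^p$ norms}

\begin{theorem}\label{thm:convex}
If $\|\cdot\|^2$ is strongly convex, then almost every point is determinate for every Morse $f\in\cD$.
\end{theorem}

The square of the $\ell^p$ norm is strongly convex when $1<p\le2$ \cite{bcl}. For all other $p$, the limit partition can fail to exist.

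\begin{theorem}\label{thm:fail}
Consider the $\ell^p$ norm with $p=1$ or $2<p\le\infty$. There are a Morse density $f\in\cD$, a set $\Omega$ with nonempty interior, a hyperplane and, for each algorithm, step sizes $h_n\to0$, with the following property. For almost every $x\in\Omega$ and all large $n$, every run from $x$ with step $h_n$ returns a mode on one side of the hyperplane if $n$ is even, and on the other side if $n$ is odd.
\end{theorem}

In the example, a ridge squeezes an open set onto a hyperplane in finite time and then turns into a valley. The side on which the points leave the valley depends on the finest undulation of the ridge that the step size resolves. No critical point is involved in that choice.

\section{Discussion}\label{sec:discussion}

\subsection{The sup norm}
For $\ell^\infty$, each piece in Theorem~\ref{thm:poly} has a set $I$ of coordinates with $\partial_if=0$. The other coordinates, forming a set $J$, move with velocity $\sgn\partial_jf$. Those in $I$ track a local maximum of the conditional density, so that $\dot\gamma_I=-H_{II}^{-1}H_{IJ}\dot\gamma_J$ with $H=\nabla^2f$. Positive mass can thus travel inside a null set. This is why discarding a null set of starting points, as in the Euclidean case, is not enough.

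\subsection{Estimated densities}
Lemma~\ref{lem:stable} below allows the density to vary. Suppose that estimates $\hat f_n$ converge to $f$ uniformly along with their first two derivatives. Then, wherever Theorem~\ref{thm:poly} or~\ref{thm:convex} applies to $f$, the algorithms run on $\hat f_n$ are consistent at almost every point, for any steps $h_n\to0$.

\subsection{Other norms}
We have not proved a generic result for $2<p<\infty$, or for other norms covered by neither Theorem~\ref{thm:poly} nor Theorem~\ref{thm:convex}. Confinement to affine spaces is not available there. Whether Theorem~\ref{thm:poly}(i) holds for every norm is left open.

\section{Technical details}\label{sec:proofs}

We write $H_y$ for the Hessian of $f$ at $y$, seen as a bilinear form, and $c,C$ for positive constants. Multiplying $f$ by a positive constant leaves ascent curves unchanged and only rescales $h$ in Algorithm~\ref{alg:1}. We therefore ignore normalization.

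\subsection{Preliminaries}

\begin{lemma}\label{lem:finite}
Let an ascent curve of a $C^2$ function $f$ stay in a compact set whose critical points are non-degenerate. Then it is eventually constant, equal to a critical point.
\end{lemma}
\begin{proof}
Let $t=\lim f(\gamma(s))$. By non-degeneracy, $\|\nabla f\|_*\ge c\sqrt{t-f}$ at the points of the compact set where $t-f$ is small and nonnegative. By \eqref{energy}, $\sqrt{t-f(\gamma)}$ eventually decreases at rate at least $c/2$ until it vanishes. From then on $\nabla f(\gamma)=0$, and critical points are isolated.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\cT$ be a compact set with no critical point of $f$. If $h$ is small and $q_{k-1}\in\cT$, neither algorithm stops at step $k$, the length $\eps_k=\|q_k-q_{k-1}\|$ lies in $[ch,Ch]$, and $q_k$ maximizes $f$ over $q_{k-1}+\eps_kK$. Moreover,
\begin{equation}\label{step}
q_k-q_{k-1}\in\eps_k\Phi(\nabla f(q_k)),\qquad f(q_k)-f(q_{k-1})\ge\eps_k\|\nabla f(q_{k-1})\|_*-C\eps_k^2.
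\end{equation}
All this is uniform over a $C^2$ neighborhood of $f$.
\end{lemma}
\begin{proof}
For $v\in\Phi(\nabla f(q_{k-1}))$ and $r>0$ we have $f(q_{k-1}+rv)\ge f(q_{k-1})+r\|\nabla f(q_{k-1})\|_*-Cr^2$. In Algorithm~\ref{alg:1} this gives $\eps_k\le Ch$, and $\eps_k\ge ch$ because $f$ is Lipschitz. The intermediate value theorem gives $f\le t_k$ on $q_{k-1}+\eps_kK$. In Algorithm~\ref{alg:2}, $\eps_k=h$ because the ball contains no critical point. In both cases \eqref{step} follows from maximality. It implies that $f$ increases along $[q_{k-1},q_k]$, so the algorithm does not stop.
\end{proof}

Parameterize polygonal lines by $\|\cdot\|$-length. By the Arzel\`a--Ascoli theorem, \eqref{step} and \eqref{energy}, polygonal lines that stay in $\cT$ converge along subsequences, as $h\to0$, to initial pieces of ascent curves of $f$. This remains true if they are computed from functions tending to $f$ in $C^2$. The next lemma contains Proposition~\ref{prp:det}.

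\begin{lemma}\label{lem:stable}
Let $f,x,\gamma,x_*$ be as in Proposition~\ref{prp:det}. Let $x_n\to x$, let $f_n\to f$ in $C^2$ norm, and for large $n$ let $m_n$ be the mode of $f_n$ near $x_*$.
\begin{enumerate}
\item[(i)] Ascent curves of $f_n$ from $x_n$ converge to $\gamma$ uniformly on $[0,\infty)$, and end at $m_n$ for large $n$.
\item[(ii)] Runs on $f_n$ from $x_n$ with steps $h_n\to0$ return $m_n$ for large $n$, and their polygonal lines tend to the image of $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an arbitrarily small closed ball $B$ around $x_*$ on which the Hessian is negative definite, and a level $t$ with $\max_{\partial B}f<t<f(x_*)$. For large $n$, $m_n$ is the only critical point of $f_n$ in $B$, and a curve or run that enters $B\cap\{f_n>t\}$ cannot leave it. A curve then ends at $m_n$ by Lemma~\ref{lem:finite}. A run that terminates returns a local maximum in $B$, which is $m_n$. Algorithm~\ref{alg:1} terminates because $f_n$ is bounded. Algorithm~\ref{alg:2} terminates because its iterates $q_0,q_2,q_4,\dots$ are more than $h_n$ apart.

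By uniqueness, $\gamma$ meets no critical point before $x_*$. Leaving aside the trivial case $x=x_*$, choose $s$ with $\gamma(s)\in B\cap\{f>t\}$ and $\gamma(s)\ne x_*$. Let $\cT$ be a compact neighborhood of $\gamma([0,s])$ with no critical point. Stop the curves or polygonal lines at time $s$, or on leaving $\cT$ if that is earlier. Every subsequential limit satisfies \eqref{energy}, so it is an initial piece of $\gamma$. Hence, for large $n$, they do not leave $\cT$ before time $s$, and they converge to $\gamma$ on $[0,s]$. Afterwards they stay in $B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

Faces of $K$ are nonempty, and those other than $K$ are proper. For a face $G$, let $\ri G$ be its relative interior, $V_G=\operatorname{span}(G-G)$ and $W_G=\operatorname{span}G$. If $G$ is proper, then $W_G=V_G\oplus\R v$ for any $v\in G$. Write $F_y=\Phi(\nabla f(y))$, so that $\nabla f(y)\perp V_{F_y}$.

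We use repeatedly that, on a polytope, the face maximizing a linear form contains the faces maximizing all nearby forms. In particular, for $z$ near $y$, $F_z$ is a face of $F_y$, determined by the restriction of $\nabla f(z)$ to $V_{F_y}$.

\subsubsection{Two uniqueness lemmas}
The first adapts the estimate of \cite{mielke}.

\begin{lemma}\label{lem:concave}
Let $E$ be a face such that $H_y$ is negative definite on $V_E$. Two ascent curves from $y$ whose velocities lie in $E$ for small times coincide for small times.
\end{lemma}
\begin{proof}
The difference $\delta=\gamma_1-\gamma_2$ lies in $V_E$. The form $\bar H=\int_0^1H_{\gamma_2+\lambda\delta}\,d\lambda$ is Lipschitz in time. By the definition of $\Phi$,
\[
\bar H(\delta,\dot\delta)=\langle\nabla f(\gamma_1)-\nabla f(\gamma_2),\dot\gamma_1-\dot\gamma_2\rangle\ge0.
\]
Thus $e=-\bar H(\delta,\delta)$ satisfies $e\ge c|\delta|^2$ and $\dot e\le C|\delta|^2$. Gronwall's inequality gives $\delta=0$.
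\end{proof}

The second is in the spirit of the pseudo-concavity criteria for quadratic functions in \cite{cottle}.

\begin{lemma}\label{lem:kkt}
On a vector space, let $\nu$ be a linear form, and $H$ a symmetric bilinear form that is negative definite on $\ker\nu$. Let $P\subset\{\nu\ge0\}$ be convex, with $0\in P\not\subset\ker\nu$, and let $\beta>0$. Put $\xi_w=H(w,\cdot)+\beta\nu$. Then at most one $w\in P$ satisfies $\xi_w(z-w)\le0$ for all $z\in P$.
\end{lemma}
\begin{proof}
Such a $w$ is nonzero, and $\xi_w(w)\ge0$ by taking $z=0$. Hence $\nu(w)>0$. Let $w_1,w_2$ be two such points. Write $\xi_i=\xi_{w_i}$, $\nu_i=\nu(w_i)$, $m_i=\xi_i(w_i)\ge0$ and $m=\min(m_1,m_2)$, and assume $\nu_1\le\nu_2$. We have $\xi_1(w_2)\le m_1$ and $\xi_2(w_1)\le m_2$. By the symmetry of $H$,
\begin{equation}\label{sym}
\xi_2(w_1)=\xi_1(w_2)-\beta(\nu_2-\nu_1),
\end{equation}
so that in fact $\xi_2(w_1)\le m$. The vector $z=w_1/\nu_1-w_2/\nu_2$ lies in $\ker\nu$, and
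\[
H(z,z)=\frac{\xi_1(z)}{\nu_1}-\frac{\xi_2(z)}{\nu_2}
\ge\frac{m_1}{\nu_1^2}-\frac{m_1+m}{\nu_1\nu_2}+\frac{m}{\nu_2^2}
=\Big(\frac{m_1}{\nu_1}-\frac m{\nu_2}\Big)\Big(\frac1{\nu_1}-\frac1{\nu_2}\Big)\ge0.
\]
So $z=0$, that is, $w_2=\lambda w_1$ with $\lambda\ge1$. If $\lambda>1$, then $\lambda m_1=\xi_1(w_2)\le m_1$ forces $\xi_1(w_2)=0$. Then \eqref{sym} gives $m_2=\lambda\xi_2(w_1)<0$, a contradiction.
\end{proof}

\subsubsection{Genericity along the curve}
A {\em tie} at $y$ is a pair $(E,v)$, where $E$ is a face of $F_y$ (possibly $F_y$ itself), $v\in E\setminus\ri E$, and $H_y(v,V_E)=0$. A degenerate critical point has a tie with $E=K$. For a proper face $G$, we say that $y$ is {\em $G$-generic} if the following hold.
\begin{enumerate}
\item[(G1)] If $F_y=G$, there is at most one tie at $y$. If $(E,v)$ is that tie, then $v$ is in the relative interior of a facet of $E$, and $H_y$ is non-degenerate on $V_E$.
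\item[(G2)] If $F_y\supsetneq G$, then $G$ is a facet of $F_y$ and there is no tie at $y$.
\item[(G3)] For each facet $G'$ of $G$, the map $\Psi(z,v)=\big(\nabla f(z)|_{V_G},\,H_z(v,\cdot)|_{V_G}\big)$, restricted to $(y+W_G)\times\aff G'$, has an invertible differential at every zero of the form $(y,v)$.
\end{enumerate}
From now on $f$ is the random function \eqref{random}.

\begin{lemma}\label{lem:sard}
Fix a proper face $G$, a translate $A$ of $W_G$, a rational ball $B$, and all coefficients outside the block of $B$. Almost surely, every point of $A\cap B$ is $G$-generic.
\end{lemma}
\begin{proof}
We use the parametric transversality theorem \cite[Sec~2.3]{gp} in the following form. If a smooth map $M\times\R^N\to\R^m$ is affine and onto in its second argument, then for almost every value of that argument the resulting map on $M$ is a submersion at each of its zeros. In particular it has no zero if $\dim M<m$. Here the second argument is the block, which adds an arbitrary quadratic polynomial to $f$ on $B$. So it suffices to count unknowns against linearly independent conditions on $(\nabla f(y),H_y)$. There are finitely many choices of faces. Let $k=\dim G$, so that $y$ accounts for $k+1$ unknowns.

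In (G3) there are $2k$ unknowns and $2k$ independent conditions, as required.

A tie $(E,v)$, with $v\in\ri E'$ for a face $E'\subsetneq E$, adds $\dim E'$ unknowns and $\dim E$ independent conditions on $H_y$. In (G2), the relation $\nabla f(y)\perp V_{F_y}$ already gives $\dim F_y\ge k+1$ conditions. So equality holds and no tie is possible.

In (G1), the gradient gives $k$ conditions. A tie therefore has $\dim E'=\dim E-1$ and leaves no spare unknown. Each of the following adds more conditions than unknowns, and so is excluded.
\begin{itemize}
\item A unit vector $e\in V_E$ with $H_y(e,V_E)=0$. These $\dim E$ conditions are independent of the earlier ones because $v\notin V_E$.
\item A second tie $(\tilde E,v)$ with the same $v$. Then $V_{\tilde E}\not\subset V_E$, since $E$ and $\tilde E$ are distinct faces with the common facet $E'$.
\item A second tie $(\tilde E,\tilde v)$ with $\tilde v\ne v$. To check independence, suppose that $a,b\in V_G$ and $H(v,a)+H(\tilde v,b)=0$ for all symmetric $H$. This reads $H(v,a+b)+H(\tilde v-v,b)=0$. Since $v\notin V_G$ and $0\ne\tilde v-v\in V_G$, it forces $a=b=0$.\qedhere
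\end{itemize}
\end{proof}

\begin{lemma}\label{lem:past}
Fix $x$. The following hold almost surely.
\begin{enumerate}
\item[(A)] $F_x$ is a vertex, and no critical point has a tie. In particular $f$ is Morse.
\item[(B)] Suppose that the ascent curve $\gamma$ from $x$ is unique on $[0,T]$ and meets no critical point before time $T$. If $\dot\gamma$ lies in a proper face $G$ almost everywhere on some interval ending at $T$, then $\gamma(T)$ is $G$-generic.
\end{enumerate}
\end{lemma}
\begin{proof}
The law of $\nabla f(x)$ has a density, so $F_x$ is a vertex. The rest of (A) is (G2) for a facet $G$ of $K$, by Lemma~\ref{lem:sard} with $A=\R^d$.

For a rational ball $B$, let $f^B$ be $f$ with the block of $B$ set to zero. For rational $s>0$, let $z_{s,B}$ be the position at time $s$ of the ascent curve of $f^B$ from $x$ if that curve is unique on $[0,s]$, and let $z_{s,B}=x$ otherwise. By \eqref{energy}, the set of ascent curves depends upper semicontinuously on $x$ and the coefficients, so $z_{s,B}$ is a Borel function of these. It does not depend on the block of $B$. By Lemma~\ref{lem:sard} and Fubini's theorem, almost surely, for all $s,B,G$, every point of $(z_{s,B}+W_G)\cap B$ is $G$-generic. (The pairs of a base point and a coefficient sequence for which Lemma~\ref{lem:sard} fails form a $\sigma$-compact set, so this event is Borel, jointly with $x$.)

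In the situation of (B), choose a rational $s<T$ inside the given interval, so that $\gamma(T)\in\gamma(s)+W_G$. Since $f(\gamma)$ is strictly increasing on $[0,T]$, there is a rational ball $B\ni\gamma(T)$ such that the closure of $2B$ misses $\gamma([0,s])$. As $f^B=f$ outside $2B$, the curve $\gamma$ is also the only ascent curve of $f^B$ from $x$ on $[0,s]$. Thus $\gamma(s)=z_{s,B}$, which proves (B).
\end{proof}

\subsubsection{Arcs and junctions}
We now fix $f$ and $x$ satisfying (A) and (B), and argue deterministically.

For a proper face $G$, a {\em $G$-arc} is a smooth curve such that, at interior times, $F_\gamma=G$, $\dot\gamma\in\ri G$, and $H_\gamma$ is negative definite on $V_G$. Differentiating $\nabla f(\gamma)\perp V_G$ gives
\begin{equation}\label{slide}
H_\gamma(\dot\gamma,V_G)=0.
\end{equation}
We allow two kinds of junction at the end point $y$ of a $G$-arc, with incoming and outgoing velocities $v^-$ and $v^+$.
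\begin{itemize}
\item {\em Entry.} $G$ is a facet of $F_y\ne K$, and $H_y(v^-,w-v^-)>0$ for all $w\in F_y\setminus G$. The vector $v^+$ is the unique maximizer of $H_y(v,v)$ over $F_y$. The next arc is an $E$-arc, where $v^+\in\ri E$.
\item {\em Exit.} $F_y=G$ and $v^+=v^-\in\ri G'$ for a facet $G'$ of $G$. The next arc is a $G'$-arc.
\end{itemize}
Note that \eqref{second} holds along arcs and at both kinds of junction.

Let $T$ be the supremum of the times $s$ such that, on $[0,s]$, the ascent curve $\gamma$ from $x$ is unique, meets no critical point, and consists of finitely many arcs joined by entries and exits. Then $T>0$ because $F_x$ is a vertex, and $T<\infty$ by Lemma~\ref{lem:finite}. By continuity $\gamma$ is unique on $[0,T]$. Put $y=\gamma(T)$, $F=F_y$ and $H=H_y$.

\subsubsection{Junctions do not accumulate}
Suppose that there are infinitely many junctions before $T$. Exits lower the dimension of the face, so infinitely many are entries. Near $T$ we have $\dot\gamma\in F$. Thus $y$ is $F$-generic if $F\ne K$, and has no tie if $F=K$.

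Consider the bounded function $M=H_\gamma(\dot\gamma,\dot\gamma)$. On a $G$-arc, $\ddot\gamma\in V_G$, so \eqref{slide} gives $\dot M=\nabla^3f(\gamma)(\dot\gamma,\dot\gamma,\dot\gamma)$, which is bounded. Also, $M$ is continuous at exits and jumps upward at entries. Its jumps are therefore summable, and tend to zero.

Take any sequence of entries tending to $T$, and pass to a subsequence along which the incoming face $G$ and the face $E=F_\gamma$ at the entry are constant and $v^-\to v\in G$. In the limit, $H(v,w-v)\ge0$ for all $w\in E$. Since the jumps vanish, $v$ maximizes $H(w,w)$ over $E$, which gives the reverse inequality. So $(E,v)$ is a tie at $y$.

It follows that $F\ne K$. By (G1), the triple $(G,E,v)$ does not depend on the subsequence, and $v\in\ri G$. Thus all late entries involve the same $G$ and $E$, and $v^-\to v$. Near $v$, the face $E$ is a half-space of $\aff E$. Maximality and $H(v,V_E)=0$ then give $H\le0$ on $V_E$, and by (G1), $H$ is negative definite there. Hence $v$ is the only maximizer over $E$, and $v^+\to v$ as well.

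At an entry $v^+\notin G$, since $v^-$ is a maximizer over $G$ but not over $E$. So $v^+\in\ri E$ at late entries, and each is followed by an $E$-arc. Because late entries come from $G$-arcs, this arc ends with an exit, say at time $s_n$ with velocity $w_n$. By \eqref{slide}, $w_n\to v$, so $w_n\in G$ for large $n$.

All late arcs have their faces inside $E$. Hence $\gamma(s_n)\in y+W_E$, and $y$ is $E$-generic by (B). But the pairs $(\gamma(s_n),w_n)$ are distinct zeros of the map in (G3), for the face $E$ and its facet $G$, and they converge to $(y,v)$. This contradicts the inverse function theorem.

\subsubsection{The curve continues unless it is at a mode}
We now know that $\gamma$ is a $G$-arc on an open interval ending at $T$, for some $G\subset F$. So $y$ is $G$-generic. Let $v^-\in G$ be a limit point of $\dot\gamma$ at $T$. Then $H(v^-,V_G)=0$ and $H\le0$ on $V_G$. If $H$ were degenerate on $V_G$, moving $v^-$ along a null vector to the boundary of $G$ would produce a tie forbidden by (G1) or (G2). So $H$ is negative definite on $V_G$.

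Consider any proper face $E\subset F$ of $K$ with $H$ negative definite on $V_E$, and any $v\in E$. For small $r$, the restriction of $f$ to the slice $y+rv+V_E$ has a unique critical point $\sigma_E(r)$ near $y$, by the implicit function theorem. The curve $\sigma_E$ is smooth, and $\dot\sigma_E(0)$ is the maximizer of $H(w,w)$ over $\aff E$. In particular $\gamma(T+r)=\sigma_G(r)$ for small $r\le0$, so the last arc is smooth up to $T$, with final velocity $v^-$.

\paragraph{Case 1: $F=G$.}
By Lemma~\ref{lem:concave}, the continuation past $T$ is locally unique. If $v^-\in\ri G$, then $\sigma_G$ prolongs the arc, contradicting the definition of $T$.

Otherwise $(G,v^-)$ is a tie, so $v^-\in\ri G'$ for a facet $G'$ of $G$. Let $\nu$ be a linear form that vanishes on $W_{G'}$ and is positive on $G\setminus G'$, and put $\rho(r)=\nu(\sigma_G(r)-y)$. Then $\rho(0)=\dot\rho(0)=0$, and $\dot\rho>0$ for small $r<0$. We have $\Psi(\sigma_G,\dot\sigma_G)\equiv0$. If $\ddot\rho(0)=0$, then $(v^-,\ddot\sigma_G(0))\in W_G\times V_{G'}$ would be a nonzero vector in the kernel of the differential in (G3). Hence $\ddot\rho(0)<0$, and $\rho(r)<0$ for small $r>0$.

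For such $r$, the distinct points $\sigma_G(r)$ and $\sigma_{G'}(r)$ lie in one slice parallel to $V_G$, on which $f$ is locally strictly concave with its maximum at $\sigma_G(r)$. So $\langle\nabla f(\sigma_{G'}),\sigma_G-\sigma_{G'}\rangle>0$. On $V_G$ we have $\nabla f(\sigma_{G'})=\lambda\nu$ for a scalar $\lambda$, and the inequality reads $\lambda\rho>0$. Thus $\lambda<0$, which means $F_{\sigma_{G'}(r)}=G'$. Since $\dot\sigma_{G'}(0)=v^-\in\ri G'$, the continuation is the $G'$-arc $\sigma_{G'}$, reached by an exit. This again contradicts the definition of $T$.

\paragraph{Case 2: $G\subsetneq F\ne K$.}
By (G2), $G$ is a facet of $F$ and there is no tie at $y$. Let $\nu$ vanish on $W_G$ and be positive on $F\setminus G$. On $V_F$ we have $H(v^-,\cdot)=\beta\nu$, where $\beta\ne0$ because $(F,v^-)$ is not a tie. For $w\in F\setminus G$ and small $r<0$,
\[
0>\langle\nabla f(\gamma(T+r)),w-v^-\rangle=r\beta\nu(w)+O(r^2),
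\]
so $\beta>0$. Apply Lemma~\ref{lem:kkt} on $V_F$ with $P=F-v^-$. It shows that the continuous function
\[
\Gamma(w)=\max_{v\in F}H(w,v-w)\ge0
\]
has only one zero $v^+$ in $F$, which must be the unique maximizer of $H(w,w)$ over $F$. Let $E$ be the face with $v^+\in\ri E$. By uniqueness, $H$ is negative definite on $V_E$. The face of $F$ maximizing $H(v^+,\cdot)$ contains $E$, and equals $E$ since it would otherwise form a tie with $v^+$.

Take any ascent curve $\zeta$ from $y$. For small $r>0$, $\dot\zeta\in F$, so $\zeta(r)=y+rw(r)$ with $w(r)\in F$. Then $r\dot w=\dot\zeta-w$ and
\begin{equation}\label{blow}
r^{-1}\nabla f(\zeta(r))=H(w(r),\cdot)+O(r)\quad\text{on }V_F.
\end{equation}
In logarithmic time this is a perturbed continuous version of the Frank--Wolfe method \cite{fw}, with $\Gamma$ as its gap function. Since $\dot\zeta$ maximizes $\langle\nabla f(\zeta),\cdot\rangle$ over $F$,
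\[
\frac{d}{dr}\tfrac12H(w,w)=\frac{H(w,\dot\zeta-w)}r\ge\frac{\Gamma(w)}r-C.
\]
As $H(w,w)$ is bounded, $\Gamma(w(r))/r$ is integrable at $0$. So $w(r_j)\to v^+$ along some sequence $r_j\to0$. Integrating from $r_j$ gives $H(w(r),w(r))\ge H(v^+,v^+)-2Cr$. Hence $w(r)\to v^+$ as $r\to0$, uniformly over $\zeta$.

By \eqref{blow}, $F_{\zeta(r)}\subset E$ for small $r>0$, and Lemma~\ref{lem:concave} shows that $\zeta$ is locally unique. The curve $\sigma_E$ has $\dot\sigma_E(0)=v^+$, so \eqref{blow} applies to it too and gives $F_{\sigma_E(r)}\subset E$, with equality because $\nabla f(\sigma_E)\perp V_E$. The continuation is therefore the $E$-arc $\sigma_E$, reached by an entry. This contradicts the definition of $T$.

\paragraph{Case 3: $F=K$.}
This is the only case left. Here $y$ is critical and, by (G2), $\R^d=V_G\oplus\R v^-$. The function $\langle\nabla f(\gamma),v^-\rangle$ equals $\|\nabla f(\gamma)\|_*>0$ just before $T$ and vanishes at $T$. Its derivative at $T$, which is $H(v^-,v^-)$, is thus nonpositive. Together with $H(v^-,V_G)=0$ and $H\le0$ on $V_G$, this gives $H\le0$. Since $f$ is Morse, $y$ is a mode.

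\subsubsection{Conclusion}
For each $x$ we have shown that, almost surely, $x$ is determinate and its curve consists of finitely many arcs satisfying \eqref{second}. Fubini's theorem gives (ii).

For (i), let $O_j\subset\cD\times\R^d$ be the interior of the set of pairs $(f,x)$ whose ascent curves all end at a mode and stay within $1/j$ of each other at all times. These sets decrease with $j$. By Lemma~\ref{lem:stable}(i), when $f$ is Morse, $x$ is determinate exactly when $(f,x)\in\bigcap_jO_j$. The set of $f$ for which $\{x:|x|\le j,\ (f,x)\notin O_j\}$ has measure less than $1/j$ is open, by inner regularity of Lebesgue measure. The Morse densities form a $G_\delta$ set. So the densities described in (i) form a $G_\delta$ set, which is dense by (ii), since the $c_n$ can be taken arbitrarily small.\qed

\subsection{Proof of Theorem~\ref{thm:convex}}

The map $J(\xi)=\|\xi\|_*\Phi(\xi)$ is the inverse of the subdifferential of $\frac12\|\cdot\|^2$. By strong convexity it is single-valued and, for some $\mu>0$,
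\begin{equation}\label{coco}
\langle\xi-\xi',J(\xi)-J(\xi')\rangle\ge\mu|J(\xi)-J(\xi')|^2.
\end{equation}
In particular $J$ is Lipschitz. Until it meets a critical point, which it does by Lemma~\ref{lem:finite}, an ascent curve is a reparameterized orbit of $\dot y=J(\nabla f(y))$. The time maps of this flow are bi-Lipschitz, and there are countably many critical points. It therefore suffices to fix a critical point that is not a mode, say $0$, and to show for small $r$ that the following Borel set is null: the set $S$ of points whose orbit stays in $\{|y|\le r\}$ and tends to $0$. We use a cone argument, as in stable manifold theory.

Along such an orbit, $D=f(0)-f(y)\ge0$ satisfies $\dot D=-\|\nabla f(y)\|_*^2$ and $D\le C|y|^2\le C\|\nabla f(y)\|_*^2$. Hence $D$ decays exponentially, and the length remaining after time $s$ is at most $C\sqrt{D(s)}$. This gives $|y(s)|\le Cre^{-cs}$, with constants independent of $r$.

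Let $H=H_0$ and choose a unit vector $e$ with $\lambda=H(e,e)>0$. Suppose that two points of $S$ differ by a multiple of $e$, and let $\delta(s)$ be the difference of their orbits. The gradients along them differ by $(H+R(s))\delta(s)$, where $|R(s)|\le Cre^{-cs}$. By \eqref{coco},
\[
\frac d{ds}H(\delta,\delta)\ge2\mu|\dot\delta|^2-2|R||\delta||\dot\delta|\ge\mu|\dot\delta|^2-\mu^{-1}|R|^2|\delta|^2.
\]
Let $I=\int_0^\infty|\dot\delta|^2<\infty$, so that $|\delta(s)|^2\le2|\delta(0)|^2+2sI$. Integrating over $[0,\infty)$ yields
\[
\lambda|\delta(0)|^2+\mu I\le Cr^2\big(|\delta(0)|^2+I\big).
\]
For small $r$ this forces $\delta(0)=0$. So $S$ meets each line parallel to $e$ at most once, and is null.\qed

\subsection{Proof of Theorem~\ref{thm:fail}}

\subsubsection{A family of densities}
Put $(u,\tau)=(x_1,x_2)$ if $p>2$, and $(u,\tau)=(x_1-x_2,x_1+x_2)$ if $p=1$. The map $x\mapsto(u,\tau)$ sends $K$ onto the planar $\ell^p$ ball if $p>2$, and onto the square $[-1,1]^2$ if $p=1$. Let $\alpha=1/(p-1)$ if $2<p<\infty$, and $\alpha=1/2$ otherwise, so that $0<\alpha<1$. Define
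\[
\psi(\tau)=\frac{(1-\alpha)4^{-\alpha}}{2(1+\alpha)}\,|\tau|^{1+\alpha},\qquad\theta=\psi^{1/(1-\alpha)},
\]
and the compact sets
\begin{align*}
\Omega&=\{-\tfrac15\le\tau\le-\tfrac1{10},\ |u|\le\theta(\tau),\ |x_i|\le1\text{ for }i\ge3\},\\
\cR&=\{|\tau|\le\tfrac15,\ |u|\le1,\ |x_i|\le2\text{ for }i\ge3,\ |u|\ge\theta(\tau)\text{ if }\tau\ge0\}.
\end{align*}
Let $\cW$ consist of the smooth functions $w$ on $\R$, supported in $[-\frac1{10},0]$, with $|w|\le\theta/2$ and $C^1$ norm at most a small constant $c_0$. It is a complete metric space for the $C^\infty$ topology. Set
\[
g_w(u,\tau)=1+\tau+\tfrac12\tau\,(u-w(\tau))^2.
\]
Near $\cR$ we have $\frac12\le\partial_\tau g_w\le2$, while $\partial_ug_w=\tau(u-w)$ has absolute value at most $\frac12$.

Let $\varphi$ be the standard normal density, and let $0\le\chi\le1$ be a smooth cutoff equal to $1$ near $\cR$ and supported very close to $\cR$. Since $\cR\cap\{u=0\}\subset\{\tau\le0\}$, the function $\chi g_0+(1-\chi)\varphi$ is positive, and at most $1.05$ on $\{u=0\}$. Its critical set is compact and misses $\cR$. Adding a small generic linear form, cut off around that set, gives a positive Morse function $f_0$ that still equals $g_0$ near $\cR$.

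Now let $f_w=f_0+\chi_1(g_w-g_0)$, where the cutoff $\chi_1$ equals $1$ near $\cR$ and is supported in the neighborhood where $f_0=g_0$. For $c_0$ small, each $f_w$ is a multiple of a Morse density in $\cD$, equals $g_w$ near $\cR$, and is at most $1.07$ on $\{u=0\}$. Consequently, for small $h$, uniformly in $w$, a run that reaches
\[
Z_\pm=\{f_w>1.1,\ \pm u>0\}
\]
stays in that set and returns a mode there.

Near $\cR$, the components $(v_u,v_\tau)$ of any $v\in\Phi(\nabla f_w)$ maximize $\langle\nabla g_w,\cdot\rangle$ over the planar ball. Hence
\begin{equation}\label{slope}
v_\tau\ge\max\big(\tfrac12,|v_u|\big),\qquad \sgn(\partial_ug_w)\,\frac{v_u}{v_\tau}\ge\Big|\frac{\partial_ug_w}2\Big|^\alpha .
\end{equation}
If $2<p<\infty$, then also $v_u=0$ when $\partial_ug_w=0$.

\subsubsection{The last undulation decides}
Call $w\in\cW$ {\em positive} if $w>0$ on some interval $(-b,0)$, and {\em negative} if $-w$ is positive.

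\begin{lemma}\label{lem:side}
If $w$ is positive then, for each small enough $h$ and almost every $x\in\Omega$, every run from $x$ reaches $Z_+$ through iterates in $\cR$. The same holds for negative $w$ and $Z_-$.
\end{lemma}
\begin{proof}
We treat positive $w$, the other case being symmetric. By \eqref{slope}, $\tau$ increases along curves and runs from $\Omega$, and the bounds $|u|\le1$ and $|x_i|\le2$ persist while $\tau\le\frac15$.

First parameterize an ascent curve from $\Omega$ by $\tau<0$, and put $U=|u|^{1-\alpha}$. Wherever $u\ne0$ and $(u-w)/u\ge\frac12$, \eqref{slope} gives
\[
U'\le-(1-\alpha)4^{-\alpha}|\tau|^\alpha=2\psi'.
\]
This applies when $U>\psi$, so $U\le\psi$ throughout. It also applies on $(-b,0)$ while $u<0$, and on that interval $u$ increases strictly whenever $u\le0$. Therefore $u(\tau)>0$ for all $\tau\in(-b,0)$ with $\psi(\tau)<\psi(-b)/2$. By the compactness noted after Lemma~\ref{lem:step}, for small $h$ every run from $\Omega$ has an iterate $(u_k,\tau_k)$ with $u_k>0$ and $-b<\tau_k<0$.

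We claim that the sign then persists. Suppose that $u_{k-1}>0\ge u_k$ at a later step from $\cR$. By \eqref{step}, the increment obeys \eqref{slope} evaluated at $q_k$.
\begin{itemize}
\item If $\tau_k<0$, then $\partial_ug_w(q_k)>0$, so $u_k>u_{k-1}$, a contradiction.
\item If $\tau_k=0$ and $2<p<\infty$, then $u_k=u_{k-1}$, a contradiction. For $p\in\{1,\infty\}$, the equality $\tau_k=0$ means $f_w(x)+kh=1$ in Algorithm~\ref{alg:1} and $\tau_0+kh=0$ in Algorithm~\ref{alg:2}. We discard this null set of $x$.
\item If $\tau_k>0$, then $(|u_k|+u_{k-1},\tau_k)$ is no farther than $(u_k,\tau_k)$ from $(u_{k-1},\tau_{k-1})$, and $g_w$ is larger there. This contradicts the maximality in Lemma~\ref{lem:step}.
\end{itemize}

So $u_k>0$. When $\tau_k>0$, \eqref{slope} gives $u_k-u_{k-1}\ge(\tau_ku_k/2)^\alpha(\tau_k-\tau_{k-1})$. By concavity,
\[
u_k^{1-\alpha}-u_{k-1}^{1-\alpha}\ge(1-\alpha)2^{-\alpha}\tau_k^\alpha(\tau_k-\tau_{k-1})\ge\psi(\tau_k)-\psi(\max(\tau_{k-1},0)).
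\]
Summing gives $u_k\ge\theta(\tau_k)$. By induction, the run stays in $\cR$ up to and including its first iterate with $\tau_k>\frac1{10}$, which lies in $Z_+$.
\end{proof}

\subsubsection{Conclusion}
Positive functions are dense in $\cW$. Indeed, any $w\in\cW$ is flat at $0$, so we may shrink it slightly, cut it off near $0$, and insert in the gap a tiny bump that is positive up to $0$. Negative functions are dense for the same reason.

Fix an algorithm, an integer $n$ and a positive $w$. By Lemma~\ref{lem:side}, there are $h<1/n$ and a compact $\Omega'\subset\Omega$, with $\Omega\setminus\Omega'$ of measure less than $2^{-n}$, such that all runs from $\Omega'$ reach $Z_+$ through $\cR$.

With the same $h$ and $\Omega'$, all runs still reach $Z_+$ for every $\tilde w$ near $w$. To see this, take runs from $\Omega'$ for $w_j\to w$ and extract limits iterate by iterate. If a limit iterate lies in $\cR$, then Lemma~\ref{lem:step} applies to the next step for large $j$. The limit of that step maximizes $f_w$ over its ball, and has level increment $h$ in Algorithm~\ref{alg:1} or length $h$ in Algorithm~\ref{alg:2}. As the ball contains no critical point, it is a valid step for $f_w$. The limit run thus reaches $Z_+$, which is defined by strict inequalities, and so do the runs for large $j$.

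The same holds for negative $w$ and $Z_-$. Hence, for each algorithm, each $n$ and each sign, there is a dense open set of $w\in\cW$ for which some step $h<1/n$ sends all of $\Omega$, outside a set of measure less than $2^{-n}$, to modes on the prescribed side of $\{u=0\}$. By Baire's theorem, some $w$ lies in all these sets. For the density proportional to $f_w$, choose $h_n$ corresponding to the sign $(-1)^n$. The Borel--Cantelli lemma completes the proof.\qed

\end{document}
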